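\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\X}{\mathbf X}
\newcommand{\va}{\mathsf a}
\newcommand{\vb}{\mathsf b}
\newcommand{\vq}{\mathsf q}
\newcommand{\ve}{\mathsf e}
\newcommand{\vg}{\mathsf g}
\newcommand{\vh}{\mathsf h}
\newcommand{\mW}{\mathsf W}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\diag}{diag}
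\DeclareMathOperator{\tr}{tr}

\title{Width and Depth Limits Commute under Adam,\\
at the Sharp Rate and to All Orders in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth-$\mu$P scales the branches of a residual network by $1/\sqrt{depth}$ so that
the hyperparameters of Adam can be tuned on a small model and reused on a wider and
deeper one. This presupposes that training has a limit which does not depend on how the
width $n$ and the depth $L$ grow. Zhang and Hayou recently proved this for linear
networks and clipped gradient descent, with error $n^{-1/2}+L^{-1/2}$. We prove it for
networks with smooth \emph{nonlinear} activations trained by \emph{Adam}, or by any smooth
entrywise optimizer with bounded or clipped updates. After a fixed number of steps the
error is $O(n^{-1/2}+L^{-1})$ in every $L^p$, for all $n$ and $L$ and uniformly over
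compact sets of hyperparameters. Neither term can be improved. The depth error has a
complete expansion in powers of $1/L$, and the width error is asymptotically Gaussian, with
the same variance along every width--depth path. It follows that hyperparameters transfer
across width and depth: at a nondegenerate optimum, tuning on a model of size $(n,L)$
costs $O(n^{-1}+L^{-2})$ in loss on every larger model.
\end{abstract}

\section{Introduction}

Large networks are too expensive to tune directly, so their hyperparameters are chosen on
smaller proxies. The maximal update parameterization $\mu$P makes this possible across
widths \cite{YH}. Depth-$\mu$P extends it across depths, by multiplying each residual branch
by $L^{-1/2}$ \cite{TP6,BNLHP}. The justification is that the proxy and the target are close
to a common limit. That limit is derived by sending the width $n$ to infinity first and
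the depth $L$ afterwards, while in practice both grow together. The justification
is therefore complete only if the two limits commute.

At initialization they do \cite{HY}. Zhang and Hayou \cite{ZH} proved that they
still commute after finitely many steps of clipped gradient descent, provided the network
is linear. Their error bound is $n^{-1/2}+L^{-1/2}$ in $L^2$, and they showed that
$L^2$ convergence fails without clipping. Their experiments suggest that commutativity
survives nonlinear activations and that the true depth error is of order $L^{-1}$. The case
for which Depth-$\mu$P was mainly proposed, a nonlinear network trained with Adam
\cite{Adam}, is outside the reach of their method.

We settle this case for smooth activations. Under Adam the limits commute in every $L^p$,
with no clipping and no relation between $n$ and $L$, at the optimal rate
$n^{-1/2}+L^{-1}$. We also describe both errors. The depth error is deterministic and has an
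asymptotic expansion to all orders in $1/L$. The width error satisfies a central limit
theorem whose variance does not depend on the path. The error bounds hold for the output
as a function of the hyperparameters, together with its derivatives. From this we deduce
hyperparameter transfer across width and depth, with rates.

The proof compares finite networks with each other and never constructs a continuous-depth
model. We first bound every coordinate of every derivative of the trained network, up to
a factor $(nL)^\delta$. We then show that the expected output barely changes when the
neurons are cut into independent groups, or when one layer is added. These two
comparisons also remove the factor $(nL)^\delta$.

\paragraph{Related Work.}
At fixed depth, the infinite-width limit of Adam is given by the Tensor Programs
of Yang and Littwin \cite{YL}. Its subsequent depth limit is discussed in
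\cite{TP6}, and \cite{BNLHP} derives the limit of gradient descent by field-theoretic methods.
Yao, Wu and Gao \cite{YWG} analyze SGD for our architecture through its infinite-width
equations, under nondegeneracy assumptions. The closest work to ours is \cite{ZH}. For
the branch multiplier $L^{-1}$, where the depth dynamics is an ODE, joint limits of
gradient descent are proved in \cite{CCM1,CCM2}, and faster rates for the output in \cite{GR}.
Learning rate transfer across width is proved for linear perceptrons in \cite{H}. The
speed of transfer is studied in \cite{GWB,WBGMW}, and our last step, from convergence of the
loss curve to a quadratically small regret, follows the reasoning of \cite{GWB}. We know of
no earlier joint width--depth limit for an adaptive optimizer under Depth-$\mu$P. The
techniques we borrow are credited in Section~\ref{sec:overview}.

\section{Setup and Notation}

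\subsection{Model and parameterization}
For an input $x\in\R^d$, the network of width $n$ and depth $L$ is
\begin{equation}\label{eq:model}
Y_0=W_0x,\qquad
Y_\ell=Y_{\ell-1}+L^{-1/2}W_\ell\,\phi(Y_{\ell-1}),\quad 1\le\ell\le L,\qquad
f_{n,L}(x)=\frac1n\xi^\top Y_L .
\end{equation}
Initially the entries of $W_0$, $W_\ell$ and $\xi$ are independent centered Gaussians of
variance $1/d$, $1/n$ and $1$. As in \cite{ZH}, only $W_1,\dots,W_L$ are trained.

We write $u(i)$ for a coordinate, $u\odot v$ for the coordinatewise product,
$\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n=\|u\|_2/\sqrt n$. A function is \emph{tame} if
it is smooth and each of its partial derivatives, of any order, grows at most polynomially.

\subsection{Width--Depth Commutativity}
We use the notion of \cite{ZH}, for a general moment.

\begin{definition}
The width and depth limits of a random quantity $F_{n,L}$ \emph{commute in $L^p$} if there is a
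deterministic $F_\infty$ with $\|F_{n,L}-F_\infty\|_{L^p}\to0$ as $\min\{n,L\}\to\infty$.
Commutativity in probability is defined in the same way.
\end{definition}

\subsection{Training dynamics}
Fix a number of steps $T$ and a finite set $\mathcal X$ of training and test inputs. The loss
$\mathcal L_k$ at step $k$ is a function of the outputs $(f_{n,L}(x))_{x\in\mathcal X}$. Letting it depend on
$k$ covers any fixed sequence of minibatches. The backward states are
\[
B_L=\xi,\qquad B_{\ell-1}=B_\ell+L^{-1/2}\phi'(Y_{\ell-1})\odot W_\ell^\top B_\ell .
\]
A superscript $(k)$ marks the training step. With $\chi^{(k)}_x=\partial\mathcal L_k/\partial f(x)$, the
normalized gradient and the squared gradient norm are
\[
g^{(k)}_\ell=n\sqrt L\,\nabla_{W_\ell}\mathcal L_k
=\sum_{x\in\mathcal X}\chi^{(k)}_x\,B^{(k)}_\ell(x)\,\phi\bigl(Y^{(k)}_{\ell-1}(x)\bigr)^\top,
\qquad
J^{(k)}=\sum_{\ell=1}^L\|\nabla_{W_\ell}\mathcal L_k\|_\Fr^2 .
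\]
An entrywise optimizer in the Depth-$\mu$P scaling performs the updates
\begin{equation}\label{eq:update}
W^{(k+1)}_\ell(i,j)=\gamma\,W^{(k)}_\ell(i,j)-\frac1{n\sqrt L}\,
Q_k\Bigl(g^{(0)}_\ell(i,j),\dots,g^{(k)}_\ell(i,j);\,J^{(0)},\dots,J^{(k)};\,\theta\Bigr).
\end{equation}
The hyperparameters $\theta$ range over a compact box $\Theta$ with nonempty interior. The weight
decay factor $\gamma$ is a constant or a coordinate of $\theta$.

\begin{assumption}\label{ass}
The functions $\phi$, $\mathcal L_k$ and $Q_k$ are tame, and $\phi'$ is bounded. For $J_0,\dots,J_k\ge0$,
\begin{equation}\label{eq:Qbound}
|Q_k(g_0,\dots,g_k;J_0,\dots,J_k;\theta)|\le C\Bigl(1+\sum_{k'\le k}\frac{|g_{k'}|}{\sqrt{1+J_{k'}}}\Bigr).
\end{equation}
\end{assumption}

This allows the activations tanh, GELU, SiLU, sigmoid and the identity, and the square and
logistic losses. The main optimizer is Adam (AdamW if $\gamma<1$), with $\epsilon$ under the
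square root as in \cite{YL}:
\[
Q_k=\eta\,\frac{m_k}{\sqrt{v_k+\epsilon^2}},\qquad
m_k=\frac{\sum_{k'\le k}\beta_1^{k-k'}g_{k'}}{\sum_{k'\le k}\beta_1^{k-k'}},\qquad
v_k=\frac{\sum_{k'\le k}\beta_2^{k-k'}g_{k'}^2}{\sum_{k'\le k}\beta_2^{k-k'}} .
\]
For $\beta_1,\beta_2\in(0,1)$ and $\epsilon>0$ this function is tame and bounded. The same holds for
RMSProp and AdaGrad. Smoothly clipped gradient descent is $Q_k=\eta\,c(J_k)g_k$, where $c$ is tame and
$|c(J)|\le C(1+J)^{-1/2}$ for $J\ge0$. Momentum may be added to it.

An \emph{observable} $F_{n,L}(\theta)$ is a tame function of the outputs $f^{(k)}_{n,L}(x)$ and
the norms $J^{(k)}$, for $x\in\mathcal X$ and $k\le T$. A single output and the validation loss
are examples.

\section{Width and Depth Limits at $k=1$}

One step of Adam already shows how large the depth error must be.

\begin{proposition}[A depth error of order $1/L$]\label{prop:one}
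Let $\phi$ be the identity, $\|x\|_2^2=d$ and $\mathcal L_0=\frac12(f(x)-1)^2$, and use Adam with $\gamma=1$. For
independent standard Gaussians $G,G'$ put
$\Pi(a)=\E\bigl[(aGG')^2/\sqrt{(aGG')^2+\epsilon^2}\bigr]$, so that $\Pi'(a)>0$ for $a>0$. Then, as
$n\to\infty$,
\[
\partial_\eta f^{(1)}_{n,L}(x)\big|_{\eta=0}\xrightarrow{\ \mathbb P\ }
\Pi\Bigl((1+L^{-1})^{(L-1)/2}\Bigr)
=\Pi(\sqrt e)-\frac{3\sqrt e\,\Pi'(\sqrt e)}{4L}+O(L^{-2}).
\]
\end{proposition}

\begin{proof}
By the chain rule, the derivative is the average over $(\ell,i,j)$ of
$-\chi z^2/\sqrt{\chi^2z^2+\epsilon^2}$, where $z=B^{(0)}_\ell(i)Y^{(0)}_{\ell-1}(j)$ and
$\chi=f^{(0)}_{n,L}(x)-1\to-1$. The vectors $Y^{(0)}_{\ell-1}$ and $B^{(0)}_\ell$ are rotationally
invariant, and $\|Y^{(0)}_{\ell-1}\|_n^2\to(1+L^{-1})^{\ell-1}$ and
$\|B^{(0)}_\ell\|_n^2\to(1+L^{-1})^{L-\ell}$. So the empirical laws of their coordinates converge,
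with second moments, to centered Gaussians with these variances. The product of the two
variances is $(1+L^{-1})^{L-1}$ for every $\ell$.
\end{proof}

\section{Width--Depth Commutativity during Training}

The main result shows that this example is typical of the general situation.

\begin{theorem}[Commutativity under Adam]\label{thm:main}
Let Assumption~\ref{ass} hold and let $F_{n,L}$ be an observable. There are deterministic
smooth functions $F_{\infty,L}$, for $L\ge1$, and $F_\infty=F_0,F_1,F_2,\dots$ on $\Theta$ with the following
properties. For all $p<\infty$, $m,M\ge0$ and $\delta>0$, the bounds below hold for all
$n,L\ge1$, with a constant $C$ that depends on neither $n$ nor $L$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Width.} $\bigl\|\,\|F_{n,L}-F_{\infty,L}\|_{C^m(\Theta)}\bigr\|_{L^p}\le Cn^{-1/2}$ and
$\|\E F_{n,L}-F_{\infty,L}\|_{C^m(\Theta)}\le Cn^{-1+\delta}$.
\item \emph{Depth.} $\bigl\|F_{\infty,L}-\sum_{j<M}F_jL^{-j}\bigr\|_{C^m(\Theta)}\le CL^{-M}$.
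\item \emph{Fluctuations.} For each $\theta$ there is $\Sigma_F\ge0$ such that
$\sqrt n\,(F_{n,L}-F_{\infty,L})$ converges in law to $\mathcal N(0,\Sigma_F)$ as $\min\{n,L\}\to\infty$.
\end{enumerate}
In particular the width and depth limits commute in every $L^p$, and
\begin{equation}\label{eq:main}
\bigl\|\,\|F_{n,L}-F_\infty\|_{C^m(\Theta)}\bigr\|_{L^p}\le C\bigl(n^{-1/2}+L^{-1}\bigr).
\end{equation}
\end{theorem}

By (i), $F_{\infty,L}$ is the infinite-width limit at depth $L$. So the width-first limit on which
Depth-$\mu$P is based exists and equals $F_\infty$. The two errors are balanced when $n\asymp L^2$: if
$n\to\infty$ and $\sqrt n/L\to a<\infty$, then $\sqrt n\,(F_{n,L}-F_\infty)$ converges in law to
$\mathcal N(aF_1,\Sigma_F)$.

\begin{remark}[Sharpness in width and depth]
Since $(Y^{(0)}_\ell)_\ell$ is a martingale independent of $\xi$, the initial output is centered
with variance at least $\|x\|_2^2/(dn)$. As in \cite{ZH}, the term $n^{-1/2}$ is therefore
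necessary. In the setting of Proposition~\ref{prop:one}, parts (i) and (ii) with $m=1$ give
$\partial_\eta F_1|_{\eta=0}<0$. So $F_1\ne0$ for all small $\eta>0$, and the term $L^{-1}$ is necessary too.
\end{remark}

Some condition like \eqref{eq:Qbound} is needed, because unclipped gradient descent has
unbounded second moments \cite{ZH}. The rate survives in probability.

\begin{corollary}[Unclipped updates]
Replace \eqref{eq:Qbound} by $|Q_k|\le C(1+\sum_{k'\le k}|g_{k'}|)$. For each $\theta$ there is a deterministic
$F_\infty$ with $F_{n,L}-F_\infty=O_{\mathbb P}(n^{-1/2}+L^{-1})$ as $\min\{n,L\}\to\infty$.
\end{corollary}

\begin{proof}
We localize as in \cite[Appendix D]{ZH}. For $k=0,1,\dots$ in turn, replace the argument $g_k$ in all
update rules by $c_k(J_k)g_k$. Here $c_k$ is smooth, has compact support and equals $1$ on
$[0,J^{(k)}_\infty+1]$, where $J^{(k)}_\infty$ is the limit of $J^{(k)}$ under the cutoffs already chosen. The
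modified run satisfies \eqref{eq:main}. With probability tending to one, no cutoff is active and it
coincides with the original run.
\end{proof}

\subsection{Understanding the obstacles beyond linear gradient descent}

In a linear network, training changes the Jacobian of a layer by $O(1/L)$. This is why
\cite{ZH} can expand the trained network in a convergent series around the initial one. With a
nonlinearity, the Jacobian is
\[
I+L^{-1/2}W_\ell\diag\phi'\bigl(Y^{(k)}_{\ell-1}\bigr)+O(1/L),
\]
and $Y^{(k)}_{\ell-1}$ depends on the weights of all layers once $k\ge1$. The terms of size $L^{-1/2}$
are then no longer martingale increments, and the direct bound on the product is
$e^{C\sqrt L}$.

There are three further obstacles. The product $\phi'(Y)\odot W^\top B$ in the backward pass is
Lipschitz in $Y$ only if every coordinate of $W^\top B$ is controlled. Adam's updates are neither
of low rank nor rotation equivariant, so the limit cannot be read off from traces of matrix
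products. Finally, the pathwise Euler error for an SDE is of order $L^{-1/2}$, so a coupling with
an SDE does not directly give the rate $L^{-1}$.

\subsection{Proof Overview}\label{sec:overview}

Give layer $\ell$ its own step size $\tau_\ell\ge0$ in place of $1/L$, and let $\Psi_n(\tau_1,\dots,\tau_L)$ be the
expectation of an observable at width $n$. Appendix~\ref{app:programs} has the exact definition. A
layer with $\tau_\ell=0$ does nothing. Accordingly, let $\mathcal S$ be the space of functions $\Psi$ on finite
sequences of nonnegative numbers that are smooth on each $[0,\infty)^L$, are unchanged when a zero
entry is deleted, and have finite seminorms
\[
\|\Psi\|_{\mathcal S,N}=\sup_{L\ge1}\ \max_{|\alpha|\le N}\ \sup_{\tau\in[0,N/L]^L}L^{-1/2}|\partial^\alpha\Psi(\tau)|,
\qquad N\ge1 .
\]

\noindent\textbf{Bounds on the trained network.}
Inverting the backward passes turns the whole training run into one recursion from layer $0$ to
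layer $L$. This recursion depends on later layers only through its initial value, which has
dimension $O(n)$. For a deterministic initial value we bound moments of order $n$ of the Jacobians,
adapting the estimate of \cite[Appendix B]{ZH}. Moments of this order are strong enough to allow the
true initial value to be substituted. Running a residual recursion in reverse is familiar from
neural ODEs \cite{NODE}, and substitution into an adapted flow from anticipating stochastic
calculus \cite{OP}. Young's inequality at the critical exponent and Meyer's inequality then turn the
Jacobian bound into bounds on single coordinates.

\medskip
\noindent\textbf{Width limit.}
We interpolate, in the manner of Guerra and Toninelli \cite{GT}, between one network of width $rn$
and $r$ independent networks of width $n$. The main terms in the derivative are products of two
centered averages over neurons, each of size about $n^{-1/2}$.

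\begin{proposition}[Width limit]\label{prop:width}
We have $\Psi_n\in\mathcal S$, and there is $\Psi_\infty\in\mathcal S$ with
$\|\Psi_n-\Psi_\infty\|_{\mathcal S,N}\le C_{N,\delta}\,n^{-1+\delta}$ for all $N$ and $\delta>0$.
\end{proposition}

\noindent\textbf{Depth limit.}
This step is deterministic. It gives an expansion of the type found by Talay and Tubaro
\cite{TT} for Euler schemes, without any Markov property.

\begin{proposition}[Depth expansion]\label{prop:depth}
For $\Psi\in\mathcal S$ let $u_\Psi(L)=\Psi(1/L,\dots,1/L)$, with $L$ entries. There are numbers $c_j(\Psi)$ such that
for every $M\ge0$, with $C$ and $N$ depending only on $M$,
\[
\Bigl|u_\Psi(L)-\sum_{j<M}c_j(\Psi)L^{-j}\Bigr|\le C\|\Psi\|_{\mathcal S,N}\,L^{-M}\qquad\text{for all }L\ge1 .
\]
\end{proposition}

Applied to $\Psi_\infty$, this gives the depth expansion. Applied to $\Psi_n-\Psi_\infty$ with $M=0$, it bounds the
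width bias uniformly in $L$. We prove Proposition~\ref{prop:width} for a class of quantities that
also contains $n$ times the squared gradient of an observable with respect to the initial Gaussians.
The Poincar\'e inequality then gives the rate $n^{-1/2}$, and a Stein-type argument as in \cite{Ch} gives the
central limit theorem. Appendix~\ref{app:final} assembles these steps.

\section{Hyperparameter Transfer}

Let $\mathcal R_{n,L}(\theta)$ be an observable to be minimized, such as the validation loss after $T$ steps,
and let $\theta_{n,L}$ be any measurable minimizer over $\Theta$. For a target of size $n'\ge n$, $L'\ge L$,
the cost of using the proxy's optimum is
\[
\mathrm{Reg}=\mathcal R_{n',L'}(\theta_{n,L})-\min_\Theta\mathcal R_{n',L'} .
\]

\begin{corollary}[Transfer across width and depth]
Under Assumption~\ref{ass}, $\|\mathrm{Reg}\|_{L^p}\le C(n^{-1/2}+L^{-1})$, uniformly in $n'$ and $L'$. Suppose also that
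$\mathcal R_\infty$ has a unique minimizer $\theta_\infty$, in the interior of $\Theta$ and with positive definite
Hessian. Then
\[
\|\theta_{n,L}-\theta_\infty\|_{L^p}\le C(n^{-1/2}+L^{-1}),\qquad
\|\mathrm{Reg}\|_{L^p}\le C(n^{-1}+L^{-2}).
\]
Moreover, let $w_j=\prod_{1\le i\le M,\,i\ne j}j/(j-i)$. Any measurable minimizer of the extrapolated loss
$\sum_{j=1}^Mw_j\mathcal R_{n,jL}$ is within $C(n^{-1/2}+L^{-M})$ of $\theta_\infty$ in $L^p$.
\end{corollary}

\begin{proof}
Put $E=\mathcal R_{n,L}-\mathcal R_\infty$ and $E'=\mathcal R_{n',L'}-\mathcal R_\infty$. The first claim follows from
$\mathrm{Reg}\le2\sup_\Theta|E-E'|$ and \eqref{eq:main}. Under the extra hypothesis,
$\mathcal R_\infty(\theta)-\mathcal R_\infty(\theta_\infty)$ lies between two positive multiples of $|\theta-\theta_\infty|^2$ on $\Theta$.
With $\Delta=|\theta_{n,L}-\theta_\infty|$, minimality gives
\[
c\Delta^2\le E(\theta_\infty)-E(\theta_{n,L})\le C\|E\|_{C^1}\Delta ,
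\]
so $\Delta\le C\|E\|_{C^1}$. Likewise $\Delta'=|\theta_{n',L'}-\theta_\infty|\le C\|E'\|_{C^1}$. Also
$\mathrm{Reg}\le C\Delta^2+C\|E'\|_{C^1}(\Delta+\Delta')$, and \eqref{eq:main} in $L^{2p}$ gives both bounds. The $w_j$
are the Lagrange weights at $0$ for the nodes $1/j$, so $\sum_jw_jj^{-a}=\mathbf 1_{a=0}$ for $0\le a<M$. By
Theorem~\ref{thm:main}, the extrapolated loss is within $C(n^{-1/2}+L^{-M})$ of $\mathcal R_\infty$ in $L^p(C^1)$, and
the same argument applies.
\end{proof}

\section{Conclusion}

For residual networks with smooth activations under Depth-$\mu$P, the width and depth limits commute
during training with Adam, at the optimal rate $n^{-1/2}+L^{-1}$. The same holds for the Gaussian
fluctuations around the infinite-width values, the depth error can be extrapolated away to any order, and optimal
hyperparameters transfer. The constants depend on the number of steps and on the size of the data set.
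The proof uses smoothness throughout, so it does not cover ReLU, Adam with $\epsilon=0$, or hard
clipping. It also does not treat normalization layers or blocks with several layers. The paper
contains no experiments.

\appendix

\section{Residual Programs}\label{app:programs}

This appendix defines a class of computations that contains the training run and is closed under
differentiation. It is modeled on Tensor Programs \cite{YL}. The difference is that a sweep through all
$L$ layers counts as one instruction.

\subsection{Conventions and standard inequalities}

Fix an integer $r\ge1$ dividing $n$ and a constant $c_*\ge1$. Cut $\{1,\dots,n\}$ into $r$ groups of equal
size, and write $i\sim j$ if $i$ and $j$ are in the same group. For $t\in[0,1]$ put
\[
\rho_{ij}=1-t+tr\,\mathbf 1_{i\sim j}.
\]
This matrix is symmetric, its rows sum to $n$, its entries are at most $r$, and $\rho_{ij}\ge1$ when $i\sim j$.
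From now on the entries $W_\ell(i,j)$ are independent $\mathcal N(0,\rho_{ij}/n)$ variables, and layer $\ell$ has a
multiplier $s_\ell$ with $|s_\ell|\le c_*L^{-1/2}$. Its step size is $\tau_\ell=s_\ell^2$. The model of the main text is
the \emph{standard case} $t=0$, $s_\ell=L^{-1/2}$.

We write $X\prec a$ if $\|X\|_{L^p}\le C_{p,\delta}(nL)^\delta a$ for all $p<\infty$ and $\delta>0$. The constants may depend
on $r$, $c_*$ and the program. They are uniform in $n,L,t,s,\theta$ and in all layer and neuron indices. The
relation $\prec$ is preserved by products, by sums with deterministic weights, and by maxima over
polynomially many indices.

We use four standard facts. Let $G$ be a standard Gaussian vector of any dimension, let $F,H$ be tame
functions and $y$ a tame vector field, and let $p\ge2$. With $C_p$ independent of the dimension,
\begin{align}
\|F(G)-\E F(G)\|_{L^p}&\le C_p\bigl\|\,\|\nabla F(G)\|_2\bigr\|_{L^p},\label{eq:poincare}\\
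\|G^\top y(G)-\tr\nabla y(G)\|_{L^p}&\le C_p\bigl\|\,\|y(G)\|_2+\|\nabla y(G)\|_\Fr\bigr\|_{L^p},\label{eq:meyer}\\
\operatorname{Cov}(F(G),H(G))&=\int_0^1\E\bigl[\nabla F(G_\varrho)^\top\nabla H(G)\bigr]\dd\varrho .\label{eq:cov}
\end{align}
Here $G_\varrho=\varrho G+\sqrt{1-\varrho^2}\,G'$, with $G'$ an independent copy. These are the $L^p$ Poincar\'e inequality
\cite{Pi}, Meyer's inequality \cite[Section 1.5]{Nu} and the Gaussian covariance formula (see \cite{Ch}).
The fourth fact is that a continuous martingale started at $0$ satisfies
$\|M_1\|_{L^p}\le2\sqrt p\,\|\langle M\rangle_1^{1/2}\|_{L^p}$ \cite{CK}. We also use the usual Gaussian bound
$\bigl\|\,\|W_\ell\|_\op\bigr\|_{L^p}\le C(1+\sqrt{p/n})$.

\subsection{Definition}

A \emph{pass} is a path $u=(u_0,\dots,u_L)$ in $\R^n$ with a direction. Its input and output at layer $\ell$ are
$(u^\inn_\ell,u^\out_\ell)=(u_{\ell-1},u_\ell)$ if it runs forward, and $(u_\ell,u_{\ell-1})$ if it runs backward. A
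\emph{static vector} is an element of $\R^n$ not attached to a layer. Each layer may carry a fixed number of
independent copies of $W_\ell$.

\begin{definition}[Program]
A program is a finite list of instructions of the following kinds. Below, $\mathbf y(i)$ lists the $i$th
coordinates of the earlier static vectors. The vector $\X_\ell(i)$ lists $\mathbf y(i)$ and the $i$th coordinates of
the inputs at layer $\ell$ of the earlier passes.
\begin{itemize}
\item[(G)] Create a new static vector with independent standard Gaussian coordinates.
\item[(S)] Create the static vector $y(i)=n^{-1}\sum_j\rho_{ij}\Gamma(\mathbf y(i),\mathbf y(j))$, with $\Gamma$ tame. This includes
coordinatewise maps.
\item[(P)] Create a pass $u$ that starts from an earlier static vector and obeys
$u^\out_\ell=u^\inn_\ell+\Phi_\ell(u^\inn_\ell)$. Its last value becomes a new static vector. The map $\Phi_\ell(v)$ is a
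finite sum of terms, labeled by $c$, each of which is a \emph{matrix term} or an \emph{averaging term}:
\begin{equation}\label{eq:terms}
\sigma^c_\ell\,\va^c_\ell\odot\mW^c_\ell\bigl(\vb^c_\ell\odot\kappa_c(v)\bigr)
\qquad\text{or}\qquad
\Bigl(\frac{\nu^c_\ell}n\sum_j\rho_{ij}\Gamma_c\bigl(\X_\ell(i),\X_\ell(j)\bigr)\kappa_c(v(j))\Bigr)_{i\le n}.
\end{equation}
\end{itemize}
In \eqref{eq:terms}, $\va^c_\ell(i)$ and $\vb^c_\ell(i)$ are tame functions of $\X_\ell(i)$, the function $\Gamma_c$ is tame, and
$\kappa_c\in\{1,\mathrm{id},\phi\}$. The sequence $\mW^c$ is one of the copies of $W$ or its transpose. Within one pass, the
matrix terms with $\kappa_c\ne1$ are either all transposed or all untransposed. The tame functions do not depend
on $n,L,\ell,r,t$ or $s$. The coefficients are deterministic, do not depend on $n,r,t$, and satisfy
$\sum_\ell(\sigma^c_\ell)^2\le C$ and $\sum_\ell|\nu^c_\ell|\le C$.

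An \emph{output} is the average of the coordinates of a static vector. The program is \emph{homogeneous} if
$\sigma^c_\ell=s_\ell$ and $\nu^c_\ell=s_\ell^2$ for all $c$.
\end{definition}

For fixed $n$ and $L$, all variables are tame functions of the underlying Gaussians. This justifies
the differentiations under $\E$ and the integrations by parts below.

For matrices $A=(A_\ell)$, let $P_{a,b}$ be the product of the $I+A_\ell$ over $a<\ell\le b$, applied in the order in
which the pass visits the layers. Put
\[
K(A)=\max_{a<b}\sqrt{L/(b-a)}\;\|P_{a,b}-I\|_\op .
\]

\begin{definition}[Stability]
To each pass attach the Jacobians $A_\ell=\Phi_\ell'(u^\inn_\ell)$ and $\widetilde A_\ell=\int_0^1\Phi_\ell'(zu^\inn_\ell)\dd z$. The
program is \emph{stable} if $K(A)+K(\widetilde A)\prec1$ for every pass, for every choice of $r$ and $c_*$.
\end{definition}

For a matrix term $c$ of a pass $u$, put $\vq^c_\ell=\vb^c_\ell\odot\kappa_c(u^\inn_\ell)$. Let $\zeta^c_m\in\R^n$ be a perturbation
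added to $u^\out_m$. Derivatives in it are taken at zero, and everything downstream is recomputed. For any
variable $H$ of the program and any of the copies $W$, the chain rule gives
\begin{equation}\label{eq:chain}
\frac{\partial H}{\partial W_m(i,j)}
=\sum_{c:\,\mW^c=W}\sigma^c_m\,\va^c_m(i)\vq^c_m(j)\frac{\partial H}{\partial\zeta^c_m(i)}
+\sum_{c:\,\mW^c=W^\top}\sigma^c_m\,\va^c_m(j)\vq^c_m(i)\frac{\partial H}{\partial\zeta^c_m(j)} .
\end{equation}

\subsection{The training program}

Create $\xi$ and the vectors $W_0x$ by (G) and (S), and put $V^{(0)}_\ell=0$. For $k=0,\dots,T$, let
$H^{(k)}_\ell=\gamma^ks_\ell W_\ell+s_\ell^2V^{(k)}_\ell$. For each $x\in\mathcal X$, run the passes
\begin{equation}\label{eq:passes}
Y^{(k)}_\ell=Y^{(k)}_{\ell-1}+H^{(k)}_\ell\phi(Y^{(k)}_{\ell-1}),\qquad
B^{(k)}_{\ell-1}=B^{(k)}_\ell+\phi'(Y^{(k)}_{\ell-1})\odot H^{(k)\top}_\ell B^{(k)}_\ell
\end{equation}
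from $W_0x$ and from $\xi$. Let $f^{(k)}_x(i)=n^{-1}\sum_j\rho_{ij}\xi(j)Y^{(k)}_L(x)(j)$, and let $\chi^{(k)}_x(i)$ be the partial
derivative of $\mathcal L_k$ at these values. Then put
\begin{align*}
g^{(k)}_\ell(i,j)&=\sum_x\chi^{(k)}_x(i)\,B^{(k)}_\ell(x)(i)\,\phi\bigl(Y^{(k)}_{\ell-1}(x)(j)\bigr),\\
N^{(k)}(i)&=\sum_\ell\frac{s_\ell^2}n\sum_j\rho_{ij}\,g^{(k)}_\ell(i,j)^2,\qquad
J^{(k)}(i)=\frac1n\sum_j\rho_{ij}N^{(k)}(j),\\
V^{(k+1)}_\ell(i,j)&=\gamma V^{(k)}_\ell(i,j)-\frac{\rho_{ij}}n\,
Q_k\bigl((g^{(k')}_\ell(i,j))_{k'\le k};(J^{(k')}(i))_{k'\le k};\theta\bigr).
\end{align*}
The terms containing $V$ in \eqref{eq:passes} are averaging terms, and $N^{(k)}$ is the last value of a pass with
$\kappa=1$. So this is a homogeneous program. In the standard case it reproduces \eqref{eq:model} and
\eqref{eq:update}, and one more instruction (S) makes any observable an output.

The vector $J^{(k)}$ is constant on each group, and $J^{(k)}(i)\ge n^{-1}\sum_{j\sim i}N^{(k)}(j)$. Hence
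$n^{-1}\sum_iN^{(k)}(i)/(1+J^{(k)}(i))\le r$. With \eqref{eq:Qbound} and $\rho_{ij}\le r$, this gives a deterministic
constant $\Lambda$ such that
\begin{equation}\label{eq:budget}
\sum_\ell s_\ell^2\|V^{(k)}_\ell\|_\Fr^2\le\Lambda,\qquad k\le T .
\end{equation}

\subsection{Closure under differentiation}

\begin{lemma}\label{lem:closure}
A stable program can be extended to a stable program that also computes any of the following.
\begin{enumerate}[label=(\alph*)]
\item The derivatives of all its variables in a scalar parameter $z$ on which the tame functions and the
coefficients depend. Here the $z$-derivatives of the functions must be tame, and those of the coefficients must
satisfy the same summability bounds. Stability is needed only at the value of $z$ considered.
\item For a given output $F$, the total derivatives $\lambda^y=n\nabla_yF$ and $\lambda^u_\ell=n\nabla_{u_\ell}F$ with respect to all
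static vectors $y$ and passes $u$.
\item A second copy of itself, run on $G_\varrho$ instead of its own Gaussians $G$. The bounds are uniform in $\varrho\in[0,1]$.
\end{enumerate}
Homogeneity is preserved by (b), by (c), and by (a) when $z$ is a coordinate of $\theta$.
\end{lemma}

\begin{proof}
(a) Append the derivative of each instruction, in order. An instruction (S) yields an instruction (S). The
derivative $\dot u$ of a pass obeys $\dot u^\out_\ell=(I+A_\ell)\dot u^\inn_\ell+\cdots$. The omitted terms come from differentiating
$\sigma,\nu,\va,\vb$ and $\Gamma$. They have the form \eqref{eq:terms} with $\kappa=1$, because $u$ is now an earlier pass. The
product $A_\ell\dot u^\inn_\ell$ has the form \eqref{eq:terms} with $\kappa=\mathrm{id}$ and the same transpositions as before. The new
pass is affine in $\dot u$, so both of its Jacobian sequences equal $A$.

(b) Append these variables in the reverse order of the original list. The path $\lambda^u$ runs in the direction
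opposite to $u$. It starts from $\lambda^y$, where $y$ is the last value of $u$, and obeys
\[
\lambda^{u,\out}_\ell=(I+A_\ell^\top)\lambda^{u,\inn}_\ell
+\sum_{u'\text{ later than }u}\bigl(\partial\Phi^{u'}_\ell/\partial u^\inn_\ell\bigr)^\top\lambda^{u',\inn}_\ell .
\]
The transposed Jacobian of a matrix term, applied to a vector $\lambda$, is
$\sigma\,(\partial\va\odot\lambda)\odot\mW\vq+\sigma\,\partial\vq\odot\mW^\top(\va\odot\lambda)$, which is a sum of matrix terms. Averaging
terms yield averaging terms, since $\rho$ is symmetric. The unknown $\lambda^u$ appears only in $A_\ell^\top\lambda^{u,\inn}_\ell$. There
$\kappa=\mathrm{id}$, and all transpositions are reversed. The products $P_{a,b}$ for $\lambda^u$ are the transposes of those for
$u$, so the new pass is stable.

For a static vector $y$, the vector $\lambda^y$ is a sum of four kinds of contributions. There is a constant if $y$
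defines $F$. Later instructions (S) contribute vectors of type (S). Each pass $u$ started from $y$ contributes the
last value of $\lambda^u$. Finally there are the sums $\sum_\ell(\partial\Phi^{u}_\ell/\partial y)^\top\lambda^{u,\inn}_\ell$. Each is the last value of a
pass with all $\kappa_c=1$, whose Jacobians vanish.

(c) Write each matrix term as two terms, with weights $\varrho$ and $\sqrt{1-\varrho^2}$, and mix the static Gaussians by
(S). The copy has the law of the original, so it is stable.
\end{proof}

Part (a) applies, repeatedly, to $z=s_m$ in a homogeneous program. Indeed the derivatives of the coefficients are
bounded and vanish outside layer $m$.

\section{Stability of the Trained Network}\label{app:stability}

\begin{proposition}\label{prop:stable}
The training program is stable.
\end{proposition}

\begin{proof}
For a forward pass in \eqref{eq:passes},
\begin{equation}\label{eq:jac}
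A_\ell=H_\ell\diag\phi'(Y_{\ell-1}),\qquad
\widetilde A_\ell=H_\ell\diag\widetilde\phi(Y_{\ell-1}),\qquad
\widetilde\phi(y)=\int_0^1\phi'(zy)\dd z .
\end{equation}
The products for the matching backward pass are the transposes of those for $A$. The remaining passes have
zero Jacobians. So it suffices to bound $K_\star$, the maximum of $K(A)$ and $K(\widetilde A)$ over $k$ and $x$.

Fix a small constant $c_0>0$, and let $\mathcal G$ be the event that $|s_\ell|\|W_\ell\|_\op\le c_0$ for all $\ell$. Then
$\mathbb P(\mathcal G^c)\le CLe^{-cL}$. By \eqref{eq:budget} we always have
$K_\star\le C\sqrt L\exp(C\sum_\ell|s_\ell|\|W_\ell\|_\op)$, and the $L^p$ norm of this is at most $e^{C_p\sqrt L}$. By
Cauchy--Schwarz, $K_\star\mathbf 1_{\mathcal G^c}\prec1$. The same bound lets us assume that $L$ exceeds any given constant.

\paragraph{Step 1: a recursion in one direction.}
Let $z\in\R^{qn}$, with $q$ fixed, assign arbitrary values to all the vectors $Y^{(k)}_0(x)$, $B^{(k)}_0(x)$, $\chi^{(k)}_x$ and
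$J^{(k)}$. Take a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $[0,\Lambda]$ and $0$ on $[\Lambda+1,\infty)$. For $\ell=1,\dots,L$,
and within each layer for $k=0,\dots,T$, proceed as follows. Compute $V^{(k)}_\ell$ by its defining formula, which uses only
$z$ and the states $Y^{(k')}_{\ell-1},B^{(k')}_\ell$ with $k'<k$. Put
\[
\widehat V^{(k)}_\ell=\vartheta\Bigl(\sum_{m\le\ell}s_m^2\|V^{(k)}_m\|_\Fr^2\Bigr)V^{(k)}_\ell,\qquad
H^{(k)}_\ell=\gamma^ks_\ell W_\ell\mathbf 1_{|s_\ell|\|W_\ell\|_\op\le c_0}+s_\ell^2\widehat V^{(k)}_\ell .
\]
Define $A_\ell$ and $\widetilde A_\ell$ by \eqref{eq:jac}, and set
\[
Y_\ell=Y_{\ell-1}+H_\ell\phi(Y_{\ell-1}),\qquad
B_\ell=(I+\check A_\ell)B_{\ell-1},\qquad I+\check A_\ell=(I+A_\ell^\top)^{-1}.
\]
By construction $\sum_\ell s_\ell^2\|\widehat V_\ell\|_\Fr^2\le\Lambda+1$. So $\|A_\ell\|_\op\le1/2$ when $c_0$ is small and $L$ is large,
and the inverse exists. For deterministic $z$, the states at layer $\ell$ depend only on $W_1,\dots,W_\ell$. Taking all
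products in the forward order, let
\[
\mathcal K(z)=2+\max_{k,x}\max\{K(A),K(\widetilde A),K(\check A)\}.
\]
Let $z_\star$ be the random value of $z$ produced by the training program. On $\mathcal G$, by \eqref{eq:budget}, the
recursion started from $z_\star$ reproduces \eqref{eq:passes}. Hence $K_\star\le\mathcal K_\star:=\mathcal K(z_\star)$ on $\mathcal G$.

\paragraph{Step 2: moments of order $n$ at a fixed point.}
Fix $z$ and $\mu\ge2$. Each of the three sequences has the form $s_\ell\Xi_\ell+E_\ell$. Here $\Xi_\ell$ is $W_\ell D_\ell$ or
$D_\ell W_\ell^\top$, with $D_\ell$ diagonal, bounded and determined by $W_1,\dots,W_{\ell-1}$, and
\[
\|E_\ell\|_\op\le Cs_\ell^2\bigl(\|W_\ell\|_\op^2+\|\widehat V_\ell\|_\Fr\bigr).
\]
This uses $\|\check A_\ell+A_\ell^\top\|_\op\le2\|A_\ell\|_\op^2$, and the bound $|s_\ell|\|W_\ell\|_\op\le s_\ell^2\|W_\ell\|_\op^2/c_0$ when
the indicator vanishes. Write
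\[
P_{a,b}-I=\sum_{a<\ell\le b}s_\ell\Xi_\ell P_{a,\ell-1}+\sum_{a<\ell\le b}E_\ell P_{a,\ell-1},
\]
and let $|\!|\!|\cdot|\!|\!|$ be the $L^{\mu n}$ norm of the operator norm.

Test the first sum between two fixed unit vectors. The terms are conditionally centered Gaussians, of variance at
most $Cs_\ell^2\|P_{a,\ell-1}\|_\op^2/n$. Realize the $W_\ell$ as Brownian increments. The martingale inequality then bounds the
$L^{\mu n}$ norm by $C\sqrt\mu\,(\sum_\ell s_\ell^2|\!|\!|P_{a,\ell-1}|\!|\!|^2)^{1/2}$. The operator norm is at most twice the maximum
over $81^n$ pairs from a $1/4$-net, and this costs only a factor $2\cdot81^{1/\mu}$.

For the second sum, use the independence of $W_\ell$ and $P_{a,\ell-1}$ on the terms with $\|W_\ell\|_\op^2$, and
Cauchy--Schwarz in $\ell$ on the terms with $\widehat V_\ell$. Altogether
\[
|\!|\!|P_{a,b}-I|\!|\!|^2\le\frac{C_\mu}L\sum_{a<\ell\le b}|\!|\!|P_{a,\ell-1}|\!|\!|^2 .
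\]
Gronwall's lemma bounds the left side by $C_\mu(b-a)/L$. Taking the maximum over $a<b$,
\begin{equation}\label{eq:fixedz}
\sup_z\|\mathcal K(z)\|_{L^{\mu n}}\le C_\mu L^{2/\mu}.
\end{equation}

\paragraph{Step 3: polynomial continuity in $z$.}
This step is deterministic, and its exponents do not depend on $\mu$. Put $\Upsilon=nL(2+\|W_0\|_\Fr+\|\xi\|_2)$.
Call a quantity \emph{moderate} if it is bounded by a fixed power of $\Upsilon\mathcal K(z)(1+\|z\|_2)$.

The states are moderate, because $Y_\ell=(I+\widetilde A_\ell)Y_{\ell-1}+\phi(0)H_\ell\mathbf 1$ and $B_\ell=(I+\check A_\ell)B_{\ell-1}$. Their
derivatives in a coordinate of $z$ obey
\[
\partial Y_\ell=(I+A_\ell)\partial Y_{\ell-1}+(\partial H_\ell)\phi(Y_{\ell-1}),\qquad
\partial B_\ell=(I+\check A_\ell)\partial B_{\ell-1}+(\partial\check A_\ell)B_{\ell-1}.
\]
At step $k$, the matrix $\partial H_\ell$ involves only $z$ and the steps $k'<k$. The matrix $\partial\check A_\ell$ involves in addition
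$Y^{(k)}$ and $\partial Y^{(k)}$. By variation of constants and induction on $k$, all these derivatives are moderate. So is
$\partial P_{a,b}=\sum_\ell P_{\ell,b}(\partial A_\ell)P_{a,\ell-1}$, and likewise for $\widetilde A$ and $\check A$. Thus $\mathcal K$ has a moderate
local Lipschitz constant.

On $\mathcal G$ the true states satisfy $Y_0=W_0x$ and $B_\ell=P_{\ell,L}^\top\xi$. Hence all of them, and then $\chi$ and $J$,
are bounded by a power of $\Upsilon\mathcal K_\star$. This gives $\|z_\star\|_2\le(\Upsilon\mathcal K_\star)^{C_1}$. Follow a segment from
$z_\star$ until $\mathcal K$ first leaves $[\mathcal K_\star/2,2\mathcal K_\star]$. Up to that point the Lipschitz constant is bounded by a
power of $\Upsilon\mathcal K_\star$. Therefore $\mathcal K\ge\mathcal K_\star/2$ on a cube of side $(\Upsilon\mathcal K_\star)^{-C_2}$ centered at $z_\star$.

\paragraph{Step 4: substitution.}
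Let $\pi$ be the product of $qn$ standard Cauchy laws, and put
$\Omega=(\int\mathcal K(z)^{\mu n}\,\pi(\mathrm dz))^{1/(\mu n)}$. By \eqref{eq:fixedz} and Fubini's theorem,
$\|\Omega\|_{L^{\mu n}}\le C_\mu L^{2/\mu}$. The cube of Step 3 has $\pi$-measure at least $(\Upsilon\mathcal K_\star)^{-C_3n}$. So on $\mathcal G$,
\[
\Omega\ge\tfrac12\,\mathcal K_\star\,(\Upsilon\mathcal K_\star)^{-C_3/\mu}.
\]
For $\mu\ge2C_3$ this gives $\mathcal K_\star\le4\,\Upsilon^{2C_3/\mu}\,\Omega^2$. Since $\|\Upsilon\|_{L^{2p}}\le C_p(nL)^2$, H\"older's inequality
yields, for $\mu\ge\max\{2C_3,4p\}$,
\[
\|K_\star\mathbf 1_{\mathcal G}\|_{L^p}\le C_{p,\mu}(nL)^{(4C_3+4)/\mu}.
\]
As $\mu$ can be taken arbitrarily large, $K_\star\prec1$.
\end{proof}

\section{Coordinatewise Estimates}\label{app:coord}

\subsection{Two deterministic bounds}

For a finite path $x$ in a normed space, let $[x]_{a,b}^2$ be the maximum of $\sum_k|x_{\ell_{k+1}}-x_{\ell_k}|^2$ over all
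$a\le\ell_0<\ell_1<\dots\le b$. It is superadditive in the interval. Write $[x]$ when the interval is the whole
path, and put $\|x\|_V=\max_\ell|x_\ell|+[x]$ and $\Delta x_\ell=x_\ell-x_{\ell-1}$. A second subscript names the underlying norm, as in
$\|x\|_{V,\op}$. For any bilinear product with $|xy|\le|x||y|$ we have $\|xy\|_V\le\|x\|_V\|y\|_V$.

\begin{lemma}[Young's inequality at the critical exponent]\label{lem:young}
For such a product, $S_b=\sum_{\ell\le b}(\Delta x_\ell)y_\ell$ satisfies
$|S_b-S_a|\le(1+\log L)[x]_{a,b}\|y\|_V$. Hence $\|S\|_V\le2(1+\log L)\|x\|_V\|y\|_V$.
\end{lemma}

\begin{proof}
This is the argument of \cite{Yo}. To a partition $(\ell_k)$ of $[a,b]$ attach the sum
$\sum_k(x_{\ell_{k+1}}-x_{\ell_k})y_{\ell_k+1}$. The finest partition gives $S_b-S_a$, and the coarsest gives $(x_b-x_a)y_{a+1}$. Removing
$\ell_k$ changes the sum by $(x_{\ell_{k+1}}-x_{\ell_k})(y_{\ell_k+1}-y_{\ell_{k-1}+1})$. If there are $m$ interior points, Cauchy--Schwarz
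provides one for which this change is at most $[x]_{a,b}[y]/m$. Remove such points one by one and sum over $m$.
\end{proof}

\begin{lemma}[Linear recursions]\label{lem:linear}
Let $v_\ell=(I+A_\ell)v_{\ell-1}+\Delta S_\ell$ and $v_0=S_0$. The paths may be vectors with the Euclidean norm, or matrices with
the operator or Frobenius norm. Then $\|v\|_V\le C(1+K(A))^3(1+\log L)\|S\|_V$.
\end{lemma}

\begin{proof}
Write $K=K(A)$. We have $v_b-v_a=(P_{a,b}-I)v_a+\sum_{a<\ell\le b}P_{\ell,b}\Delta S_\ell$. For $\ell\le\ell'\le b$ we have
$P_{\ell,b}-P_{\ell',b}=P_{\ell',b}(P_{\ell,\ell'}-I)$, so $\|P_{\cdot,b}\|_{V,\op}\le(1+K)^2$. By Lemma~\ref{lem:young},
\[
|v_b-v_a|\le K\sqrt{(b-a)/L}\,|v_a|+(1+\log L)(1+K)^2[S]_{a,b}.
\]
The case $a=0$ bounds $\max_\ell|v_\ell|$. Squaring and summing over a partition then bounds $[v]$.
\end{proof}

\subsection{Bounds on coordinates and responses}

A \emph{response} is the $n\times n$ Jacobian of a variable with respect to a perturbation $\zeta$. The perturbation is
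added either to a static vector of type (G) or to the output of one pass at one layer.

\begin{proposition}\label{prop:regular}
In a stable program, every static vector $y$, pass $u$ and perturbation $\zeta$ satisfy
\[
\|y\|_\infty+\|\partial y/\partial\zeta\|_\op\prec1,\qquad
\|u\|_{V,\infty}+\|\partial u/\partial\zeta\|_{V,\op}\prec1 .
\]
\end{proposition}

\begin{proof}
We argue by induction along the list of instructions. The case (G) is clear. In case (S), the coordinates are
$\prec1$ by tameness. The Jacobian with respect to each earlier vector is a diagonal matrix with entries $\prec1$ plus a
matrix with entries $\prec1/n$, so its operator norm is $\prec1$.

Now let $u$ be a pass. Relabeling the layers if necessary, assume that it runs forward. By the induction
hypothesis and the mean value theorem, any tame coordinatewise function of $\X_\ell$ is a path with
$\|\cdot\|_{V,\infty}\prec1$, and its responses have $\|\cdot\|_{V,\op}\prec1$.

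Let $\bar\sigma_\ell^2$ be the sum of $(\sigma^c_\ell)^2$ over all matrix terms of the program, and let
$\omega(a,b)=\sum_{a<\ell\le b}\bar\sigma_\ell^2\le C$. For each matrix term of $u$ put
\[
M^c_b=\sum_{\ell\le b}\sigma^c_\ell\mW^c_\ell,\qquad Z^c_b=\sum_{\ell\le b}\sigma^c_\ell\mW^c_\ell\vq^c_\ell .
\]
The matrix $M^c_b-M^c_a$ is Gaussian, with operator norm $\prec\omega(a,b)^{1/2}$. There are at most $L^2$ intervals and $\omega$ is
additive, so $\|M^c\|_{V,\op}\prec1$.

\paragraph{Step 1: Euclidean bounds.}
We have $u_\ell=(I+\widetilde A_\ell)u_{\ell-1}+\Phi_\ell(0)$. The partial sums of $\Phi_\ell(0)$ have $\|\cdot\|_{V,2}\prec\sqrt n$. For a matrix term
this follows from two uses of Lemma~\ref{lem:young}, and for an averaging term from $\sum_\ell|\nu^c_\ell|\le C$. Now apply
Lemma~\ref{lem:linear}, the Lipschitz property of $\kappa_c$, and Lemma~\ref{lem:young} once more. This gives
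\begin{equation}\label{eq:euclid}
\|u\|_{V,2}+\|\kappa_c(u)\|_{V,2}+\|\vq^c\|_{V,2}+\|Z^c\|_{V,2}\prec\sqrt n .
\end{equation}

\paragraph{Step 2: responses in the Frobenius norm.}
The response $R=\partial u/\partial\zeta$ obeys $R_\ell=(I+A_\ell)R_{\ell-1}+\Delta S_\ell$, with $\|R_0\|_\op\prec1$. The source $\Delta S_\ell$ contains the
identity matrix at one layer if $\zeta$ perturbs $u$ itself. Each matrix term contributes
\begin{equation}\label{eq:source}
\diag(\Delta Z^c_\ell)\,\frac{\partial\va^c_\ell}{\partial\zeta}
+\diag(\va^c_\ell)\,\Delta M^c_\ell\,\diag(\kappa_c(u_{\ell-1}))\,\frac{\partial\vb^c_\ell}{\partial\zeta}.
\end{equation}
Each averaging term contributes $\nu^c_\ell$ times a matrix of operator norm $\prec1$. This is seen as in case (S), using only
$\|\kappa_c(u_{\ell-1})\|_n\prec1$. We apply Lemma~\ref{lem:young} to \eqref{eq:source}, using \eqref{eq:euclid} and the inequality
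\[
\|\diag(v)R'\|_\Fr\le\|v\|_2\|R'\|_\op .
\]
It gives $\|S\|_{V,\Fr}\prec\sqrt n$. By Lemma~\ref{lem:linear}, $\|R\|_{V,\Fr}\prec\sqrt n$. Since $\kappa_c'$ is bounded, the product rule and the
same inequality give
\begin{equation}\label{eq:frob}
\|\partial\vq^c_\ell/\partial\zeta\|_\Fr\prec\sqrt n .
\end{equation}

\paragraph{Step 3: one coordinate.}
Fix $c$, a neuron $i$ and layers $a<b$. Assume $\mW^c=W$; the transposed case is symmetric. Write
$W_\ell(i,j)=\sqrt{\rho_{ij}/n}\,G_{\ell j}$. Then
\[
Z^c_b(i)-Z^c_a(i)=\sum_{a<\ell\le b}\sum_jG_{\ell j}\,y_{\ell j},\qquad
y_{\ell j}=\sigma^c_\ell\sqrt{\rho_{ij}/n}\;\vq^c_\ell(j).
\]
We apply \eqref{eq:meyer} in these variables $G_{\ell j}$, conditionally on all the others. By \eqref{eq:euclid},
$\|y\|_2\prec\omega(a,b)^{1/2}$.

By \eqref{eq:chain}, the matrix $(\partial\vq^c_\ell(j)/\partial W_m(i,j'))_{j,j'}$ is a sum over matrix terms $c'$. With
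$U=\partial\vq^c_\ell/\partial\zeta^{c'}_m$ and $e_i$ the $i$th basis vector, the summand is
\[
\sigma^{c'}_m\,\va^{c'}_m(i)\,(Ue_i)(\vq^{c'}_m)^\top\quad\text{if }\mW^{c'}=W,\qquad
\sigma^{c'}_m\,\vq^{c'}_m(i)\,U\diag(\va^{c'}_m)\quad\text{if }\mW^{c'}=W^\top .
\]
Terms $c'$ of later passes have $U=0$. The first matrix has rank one. By \eqref{eq:euclid} and \eqref{eq:frob}, its nuclear
norm is $\prec\bar\sigma_mn$. The nuclear norm is at most $\sqrt n$ times the Frobenius norm, so the second matrix obeys the same
bound whenever $|\vq^{c'}_m(i)|\prec1$.

The induction hypothesis gives $|\vq^{c'}_m(i)|\prec1$ unless $c'$ is a term of $u$ itself with $\kappa_{c'}\ne1$. In that case $c'$ is
transposed and $c$ is not, so $\kappa_c=1$ by the definition of a program. Then $\vq^c$ depends only on earlier variables,
and $U=0$.

It follows that the $(\ell,m)$ block of $\nabla y$ has nuclear norm $\prec\bar\sigma_\ell\bar\sigma_m$. This norm dominates both the trace and
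the Frobenius norm of the block. So $|\tr\nabla y|+\|\nabla y\|_\Fr\prec\omega(a,b)$, and \eqref{eq:meyer} gives
$|Z^c_b(i)-Z^c_a(i)|\prec\omega(a,b)^{1/2}$. Taking the maximum over $i,a,b$, we obtain $\|Z^c\|_{V,\infty}\prec1$.

\paragraph{Step 4: closing the induction.}
The increment $\Delta u_\ell$ is $\sum_c\va^c_\ell\odot\Delta Z^c_\ell$ plus averaging terms. By \eqref{eq:euclid}, the latter have sup norm
$\prec|\nu^c_\ell|$. Lemma~\ref{lem:young} gives $\|u\|_{V,\infty}\prec1$. Now repeat Step 2 in the operator norm, using
$\|\diag(v)R'\|_\op\le\|v\|_\infty\|R'\|_\op$. This gives $\|R\|_{V,\op}\prec1$.
\end{proof}

From here on, $\X_\ell(i)$ lists all static vectors and the inputs of all passes of the program.

\begin{corollary}[Centered averages]\label{cor:centered}
In a stable program, let $\ve\in[-1,1]^n$ be deterministic with $\sum_i\ve(i)=0$. Let $h$ be tame, with
$|\nabla h(x)|\le D(1+|x|)^a$ for a fixed $a$. Then $\langle\ve,h(\X_\ell)\rangle_n\prec Dn^{-1/2}$.
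\end{corollary}

\begin{proof}
Call this average $O$. The permutations that preserve $\rho$ act transitively on the neurons and preserve the law of the
program. So all the $\X_\ell(i)$ have the same law, and $\E O=0$. By Proposition~\ref{prop:regular},
$\|\nabla_\zeta O\|_2\prec Dn^{-1/2}$ for every perturbation. This covers the static Gaussians. By \eqref{eq:chain},
$\|\nabla_{W_m}O\|_\Fr\prec\bar\sigma_mD$. The entries of $W_m$ have variance at most $r/n$, and $\sum_m\bar\sigma_m^2\le C$. Hence the
gradient of $O$ in all the standard Gaussians has norm $\prec Dn^{-1/2}$. Apply \eqref{eq:poincare}.
\end{proof}

\section{Width Limit}\label{app:width}

\begin{lemma}[Cutting the width]\label{lem:cut}
Every output $F$ of a stable program satisfies $|\frac{\mathrm d}{\mathrm dt}\E F|\prec1/n$ for $0<t<1$.
\end{lemma}

\begin{proof}
Extend the program by Lemma~\ref{lem:closure}(b). For a group $I$, let $\ve_I=\mathbf 1_I-1/r$. Its coordinates sum to zero,
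and
\[
\dot\rho_{ij}=r\mathbf 1_{i\sim j}-1=r\sum_I\ve_I(i)\ve_I(j).
\]
The profile $\rho$ enters through the variances, and also explicitly through the averages. Gaussian integration by
parts gives
\begin{equation}\label{eq:interp}
\frac{\mathrm d}{\mathrm dt}\E F
=\frac1{2n}\sum_{W,m}\sum_{i,j}\dot\rho_{ij}\,\E\frac{\partial^2F}{\partial W_m(i,j)^2}
+\sum_{i,j}\dot\rho_{ij}\,\E\frac{\partial F}{\partial\rho_{ij}} ,
\end{equation}
where $W$ ranges over the copies. It suffices to bound both sums with $\ve(i)\ve(j)$ in place of $\dot\rho_{ij}$, for $\ve=\ve_I$.

\paragraph{The variances.}
The derivative of $nF$ in $\zeta^c_m$ is the input at layer $\ell=m$ of one of the passes $\lambda^u$. So \eqref{eq:chain} takes the form
\begin{equation}\label{eq:gradF}
\frac{\partial F}{\partial W_m(i,j)}=\frac1n\sum_c\sigma^c_m\,\vg^c_m(i)\,\vh^c_m(j),
\end{equation}
where $\vg^c_m$ and $\vh^c_m$ are tame coordinatewise functions of $\X_m$. Differentiate once more, using \eqref{eq:chain} for the extended
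program. By symmetry it is enough to let the derivative fall on $\vg=\vg^c_m$. Put $U=\partial\vg/\partial\zeta^{c'}_m$, and drop the indices
from $\vh^c_m$, $\va^{c'}_m$ and $\vq^{c'}_m$. The contribution to \eqref{eq:interp} is $\frac12\sigma^c_m\sigma^{c'}_m$ times the expectation of
\[
\frac1n\tr\bigl(\diag(\ve\odot\va)U\bigr)\,\langle\ve,\vh\odot\vq\rangle_n
\qquad\text{or}\qquad
\frac1{n^2}(\ve\odot\vq)^\top U(\ve\odot\vh\odot\va),
\]
according as $\mW^{c'}=W$ or $\mW^{c'}=W^\top$. The second expression is $\prec1/n$ by Proposition~\ref{prop:regular}. In the first,
the inner product is $\prec n^{-1/2}$ by Corollary~\ref{cor:centered}.

To bound the trace, create a new standard Gaussian vector $w$ at the start of the program. Add $zw$ at layer $m$ to the pass
containing $c'$; this is an averaging term with $\nu_\ell=z\mathbf 1_{\ell=m}$. By Lemma~\ref{lem:closure}(a) at $z=0$, the vector $Uw$ is
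a tame coordinatewise function of $\X_m$ in a stable program. Also
\[
\frac1n\tr\bigl(\diag(\ve\odot\va)U\bigr)=\E_w\langle\ve,w\odot\va\odot Uw\rangle_n .
\]
This is $\prec n^{-1/2}$ by Corollary~\ref{cor:centered} and Jensen's inequality. So both expressions are $\prec1/n$. Finally,
$\sum_m|\sigma^c_m\sigma^{c'}_m|\le C$.

\paragraph{The averages.}
By the chain rule, the second sum in \eqref{eq:interp} is a combination of the expectations of quantities
\[
O=\frac1{n^2}\sum_{i,j}\ve(i)\ve(j)\,\Gamma\bigl(\X_m(i),\X_m(j)\bigr).
\]
There is one with weight $1$ for each instruction (S), and one with weight $\nu^c_m$ for each averaging term and layer. The
total absolute weight is bounded. The tame function $\Gamma$ on $\R^q\times\R^q$ includes a factor $\lambda(i)$ and ranges over a finite set.

Put $\varpi(x)=(1+|x|^2)^a$. Choose $a$ so large that $\Gamma(x,x')/(\varpi(x)\varpi(x'))$ has integrable derivatives up to order
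$2q+3$. Its Fourier transform $\widehat\Gamma$ then satisfies $\int|\widehat\Gamma(k,k')|(1+|k|)(1+|k'|)\dd k\dd k'\le C$. By Fourier inversion,
\[
|O|\le C\int|\widehat\Gamma(k,k')|\,|O_k|\,|O_{k'}|\dd k\dd k',\qquad
O_k=\bigl\langle\ve,\varpi(\X_m)e^{\mathrm ik\cdot\X_m}\bigr\rangle_n .
\]
Corollary~\ref{cor:centered} gives $O_k\prec(1+|k|)n^{-1/2}$, uniformly in $k$. Hence $O\prec1/n$.
\end{proof}

We prove Proposition~\ref{prop:width} for any output $F$ of a stable homogeneous program. Here $\Psi_n(\tau)$ is $\E F$ at
width $n$, with $t=0$ and $s_\ell=\sqrt{\tau_\ell}$. By Proposition~\ref{prop:stable}, this includes all observables.

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Deleting a layer with $s_\ell=0$ does not change the law of $F$. By Lemma~\ref{lem:closure}(a), each $\partial_s^\alpha F$ is an output of a
stable program. So $|\partial_s^\alpha\E F|\prec1$ by Proposition~\ref{prop:regular}, and Lemma~\ref{lem:cut} applies to $\partial_s^\alpha F$. At
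$t=1$, a program of width $rn$ splits into $r$ independent copies of the same program at width $n$ and $t=0$. Integrating
in $t$ therefore compares the widths $rn$ and $n$.

Next we pass from $s$ to $\tau$. The matrices of a layer have a symmetric law, so $\E F$ is even in each $s_\ell$. If $h$ is
smooth and even, then
\[
\frac{\mathrm d}{\mathrm d\tau}h(\sqrt\tau)=\frac12\int_0^1h''(z\sqrt\tau)\dd z ,
\]
which is again a smooth even function of $\sqrt\tau$. So derivatives of order $N$ in $\tau$ are bounded by derivatives of order $2N$ in
$s$, on the corresponding box. Take $c_*=\sqrt N$ and $\delta<1/2$, so that $(nL)^\delta\le n^\delta L^{1/2}$. We obtain $\Psi_n\in\mathcal S$ and
\begin{equation}\label{eq:rn}
\|\Psi_{rn}-\Psi_n\|_{\mathcal S,N}\le C_{r,N,\delta}\,n^{-1+\delta}.
\end{equation}

The space $\mathcal S$ is complete. By \eqref{eq:rn} with $r=2$, the sequence $(\Psi_{2^jn})_j$ converges, and its limit is within
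$C_{N,\delta}n^{-1+\delta}$ of $\Psi_n$. By \eqref{eq:rn} with $r=n$ fixed and width $2^j\to\infty$, this limit equals that of $(\Psi_{2^j})_j$. So it does not
depend on $n$.
\end{proof}

\section{Depth Expansion}\label{app:depth}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Averaging $\Psi$ over all orderings of its arguments preserves $u_\Psi$ and the invariance under deleting zeros, and does not
increase the seminorms. So we assume that $\Psi$ is symmetric. For $j\ge1$ define
\[
(\mathsf D_j\Psi)(\tau)=\frac1{j!}\,\partial_z^j\Psi(\tau,z)\big|_{z=0}.
\]
These are continuous linear maps on the symmetric elements of $\mathcal S$. Below, every $O(\cdot)$ is bounded by a seminorm of
$\Psi$ whose index depends only on the order of the expansion. Bounded values of $L$ can be absorbed into the constants.
Put $h=1/L$ and $h'=1/(L+1)=h/(1+h)$, and let $h^{[k]}$ denote $k$ copies of $h$.

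\paragraph{Adding one layer.}
We claim that for every $M\ge2$ there are polynomials $\mathsf P_j$ in the operators $\mathsf D_1,\mathsf D_2,\dots$, independent of $\Psi$ and
$L$, such that
\begin{equation}\label{eq:step}
u_\Psi(L+1)-u_\Psi(L)=\sum_{j=2}^{M-1}h^j\,u_{\mathsf P_j\Psi}(L)+O(h^{M-1/2}).
\end{equation}
Expand $z\mapsto\Psi(z^{[L+1]})$ around $h$ and evaluate at $h'$. The $M$th derivative is $O(L^{M+1/2})$, and $|h'-h|\le h^2$. By
symmetry,
\begin{equation}\label{eq:taylor}
u_\Psi(L+1)=\sum_{0\le m\le j<M}(h'-h)^j\binom{L+1}m
\sum_{\substack{a_1+\dots+a_m=j\\a_1,\dots,a_m\ge1}}
\frac{\partial_1^{a_1}\cdots\partial_m^{a_m}\Psi(h^{[L+1]})}{a_1!\cdots a_m!}+O(h^{M-1/2}).
\end{equation}
The prefactor $(h'-h)^j\binom{L+1}m$ is a rational function of $h$. It is analytic at $0$ and is $O(h^j)$, so we may replace it by a
Taylor polynomial. Expand each of the $m$ differentiated arguments around $0$. Up to $O(h^{M-1/2})$, this writes
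\eqref{eq:taylor} as a combination of terms $h^i\,\Psi'(h^{[L+1-m]})$, where $\Psi'$ is a product of operators $\mathsf D_j$ applied to $\Psi$.

It remains to bring the number of entries to $L$. Taylor's formula in the last entry, with the deletion of a zero, gives
\begin{equation}\label{eq:append}
\Psi'(h^{[k+1]})=\Psi'(h^{[k]})+\sum_{j=1}^{M-1}h^j(\mathsf D_j\Psi')(h^{[k]})+O(h^{M-1/2}),\qquad k\le L .
\end{equation}
Use this identity with $k=L$ on the term with $L+1$ entries. For a term with $k<L$ entries, solve the identity for
$\Psi'(h^{[k]})$ and substitute. Each resulting term has one more entry or at least one more power of $h$, so the process
terminates. The result is $\sum_{j<M}h^ju_{\mathsf P_j\Psi}(L)+O(h^{M-1/2})$, where $\mathsf P_0$ is the identity.

Only $j=0$ and $j=1$ in \eqref{eq:taylor} contribute to $\mathsf P_1$. The first contributes $\mathsf D_1$, by \eqref{eq:append}. The second
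contributes $-\mathsf D_1$, because $(h'-h)(L+1)=-h$. So $\mathsf P_1=0$, which proves \eqref{eq:step}.

\paragraph{Summation.}
We show by induction on $M$ that for every symmetric $\Psi\in\mathcal S$,
\begin{equation}\label{eq:induct}
u_\Psi(L)=\sum_{j<M}c_j(\Psi)h^j+O(h^{M-1/2}),\qquad c_j(\Psi)=O(1).
\end{equation}
The case $M=0$ is the definition of the seminorms. Assume the case $M$. Use \eqref{eq:step} with $M+2$ in place of $M$, and
apply \eqref{eq:induct} to each $\mathsf P_j\Psi$. This gives
\[
u_\Psi(L+1)-u_\Psi(L)=\sum_{j=2}^{M+1}a_jL^{-j}+O(L^{-M-3/2}),\qquad a_j=O(1).
\]
The right side is summable, so $u_\Psi$ has a limit $c_0(\Psi)=O(1)$. Sum from $L$ to infinity. By the Euler--Maclaurin formula,
each tail $\sum_{k\ge L}k^{-j}$ has a complete expansion in $1/L$. This proves \eqref{eq:induct} for $M+1$. Finally,
\eqref{eq:induct} for $M+1$ implies the stated bound for $M$.
\end{proof}

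\section{Proof of the Main Theorem}\label{app:final}

We prove Theorem~\ref{thm:main} for every output $F$ of a stable homogeneous program, in the standard case.

\paragraph{Means.}
Put $F_{\infty,L}=u_{\Psi_\infty}(L)$ and $F_j=c_j(\Psi_\infty)$. Apply Proposition~\ref{prop:depth} to $\Psi_n-\Psi_\infty$ with $M=0$, and to $\Psi_\infty$.
With Proposition~\ref{prop:width} this gives, uniformly in $\theta$,
\begin{equation}\label{eq:means}
|\E F_{n,L}-F_{\infty,L}|\le Cn^{-1+\delta},\qquad
\Bigl|F_{\infty,L}-\sum_{j<M}F_jL^{-j}\Bigr|\le CL^{-M}.
\end{equation}
In particular $\sup_{n,L}|\E F_{n,L}|<\infty$ for every such output. The factor $(nL)^\delta$ has disappeared from this bound.

\paragraph{Concentration.}
Let $G$ collect all the standard Gaussians of the program, and put
\[
S_\varrho=n\,\nabla F(G)^\top\nabla F(G_\varrho).
\]
Extend the program by Lemma~\ref{lem:closure}(b) and then by (c), and mark the second copy with a prime. By
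\eqref{eq:gradF},
\[
S_\varrho=\sum_{y\text{ of type (G)}}\langle\lambda^y,\lambda'^y\rangle_n
+\sum_{W}\sum_m\frac{s_m^2}{n^2}\sum_{i,j}
\Bigl(\sum_c\vg^c_m(i)\vh^c_m(j)\Bigr)\Bigl(\sum_c\vg'^c_m(i)\vh'^c_m(j)\Bigr),
\]
where $c$ ranges over the terms that use the copy $W$. The sum over $m$ is computed by a pass that has one averaging term, with
$\kappa=1$. So $S_\varrho$ and its powers are themselves outputs of stable homogeneous programs. By \eqref{eq:means},
$\E S_1^p\le C_p$ for every integer $p\ge1$. Then \eqref{eq:poincare} gives $\|F_{n,L}-\E F_{n,L}\|_{L^{2p}}\le C_pn^{-1/2}$. Hence
\begin{equation}\label{eq:pointwise}
\sup_{\theta\in\Theta}\|F_{n,L}-F_{\infty,L}\|_{L^p}\le C_pn^{-1/2}.
\end{equation}

\paragraph{Dependence on the hyperparameters.}
By Lemma~\ref{lem:closure}(a), the bounds \eqref{eq:means} and \eqref{eq:pointwise} also hold for every derivative $\partial_\theta^\alpha F$.
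So $\E F_{n,L}$ converges uniformly on $\Theta$, with all its derivatives, as $n\to\infty$. Therefore $F_{\infty,L}$ is smooth, and
$\partial_\theta^\alpha(F_{\infty,L})=(\partial_\theta^\alpha F)_{\infty,L}$. The same argument applies inductively to
$F_j=\lim_LL^j(F_{\infty,L}-\sum_{i<j}F_iL^{-i})$. This proves (ii) and the second bound in (i). For $p>\dim\Theta$, Sobolev's
inequality bounds the $C^m(\Theta)$ norm by the $W^{m+1,p}(\Theta)$ norm. Fubini's theorem and \eqref{eq:pointwise} then give the first
bound in (i).

\paragraph{Fluctuations.}
Apply \eqref{eq:means} and \eqref{eq:pointwise} to $S_\varrho$. There are constants $\Sigma_\varrho$ with
$\E|S_\varrho-\Sigma_\varrho|\le C(n^{-1/2}+L^{-1})$, uniformly in $\varrho$. Put $\Sigma_F=\int_0^1\Sigma_\varrho\dd\varrho$. By \eqref{eq:cov}, this is the limit of
$n\operatorname{Var}F_{n,L}$, so it is nonnegative. Let $X=\sqrt n\,(F_{n,L}-\E F_{n,L})$ and $\varphi(z)=\E e^{\mathrm izX}$. By \eqref{eq:cov} again,
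\[
\varphi'(z)=-z\int_0^1\E\bigl[S_\varrho e^{\mathrm izX}\bigr]\dd\varrho
=-z\,\Sigma_F\,\varphi(z)+O\bigl(|z|(n^{-1/2}+L^{-1})\bigr).
\]
Hence $|\varphi(z)-e^{-\Sigma_Fz^2/2}|\le Cz^2(n^{-1/2}+L^{-1})$, and $X$ converges in law to $\mathcal N(0,\Sigma_F)$. By \eqref{eq:means} with
$\delta<1/2$, we may replace $\E F_{n,L}$ by $F_{\infty,L}$. This proves (iii) and completes the proof of Theorem~\ref{thm:main}.
\qed

\end{document}
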